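# Consistency of adaptive-lag variance estimation in particle filters: a proof by Gaussian marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the consistency of the ALVar estimator of [Mastrototaro, A. and Olsson, J. (2022), arXiv:2207.09590]. The particles of one generation receive independent Gaussian marks, which their descendants inherit. A lag-based variance estimate is then exactly the conditional variance of a conditionally Gaussian statistic of the marked filter, and its convergence follows from the ordinary central limit theorem. Neither an analysis of the genealogical tree nor a bound on the weights is needed. The original statement omits a non-degeneracy condition that its proof uses tacitly. We supply this condition and show, by a four-state example, that both original conclusions can fail without it.

## 1. Introduction

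This paper concerns the estimation, from a single run, of the asymptotic variance of a *particle filter*, or *sequential Monte Carlo* (SMC) method. The variance in question is that of the *central limit theorem* (CLT) of Del Moral and Guionnet [5], which was extended in [4, 6] and, to the *auxiliary particle filter* (APF) of Pitt and Shephard [13], in [9].

Chan and Lai [3] estimated this variance by grouping the particles according to their ancestors at time zero. Olsson and Douc [12] stabilised the estimator by using the ancestors a fixed number of generations back, and Mastrototaro and Olsson [11] let the algorithm select this lag. The main theorem of the last work, [11, Theorem 3.3], asserts that as the number of particles grows, the lag selected at time $n$ tends to $n$ and the resulting *adaptive-lag variance* (ALVar) *estimator* is consistent. (All references to [11] are to the 2022 arXiv version.)

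The substance of such a theorem is the convergence of the fixed-lag estimators. In [11] this is obtained by recasting the APF as a bootstrap filter and invoking [12, Proposition 8], which in turn rests on the analysis of pairs of ancestral lines by Lee and Whiteley [10]. The other proofs in this area that we know of also examine the genealogy. Chan and Lai, who treat the full lag, decompose the contribution of each family into selection and mutation martingale increments, prove that no family dominates, and estimate the squares and cross terms separately. Du and Guyader [7] work with measures indexed by coalescence patterns, and Cérou, Héas and Rousset [2] with martingales built on such patterns. Several of these works also provide rates or unbiasedness, which we do not pursue.

Our observation is that, for consistency, none of this analysis is needed. A filter whose particles carry inherited Gaussian marks is again a particle filter, and so it obeys the CLT. Integrating out the marks turns the characteristic function in that CLT into the Laplace transform of the variance estimator. The argument treats every lag in the same way and requires only positive weights and a finite asymptotic variance. Giving each group of observations a common random multiplier is an idea borrowed from the wild bootstrap [14] and its cluster version [1]. For independent summands, the link between asymptotic normality and convergence of sums of squares is Raikov's classical theorem; see [8]. We are not aware of an earlier use of inherited multipliers for the present purpose.

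The statement in [11] needs one correction, since it is false as printed. When two lags have the same limiting estimate, the algorithm may choose the shorter one, and a discarded generation is never recovered. We describe the limiting behaviour of the estimator whether or not such ties occur, and we obtain both conclusions of [11] under the strict inequality on which the original proof relies.

Section 2 fixes the setting. Section 3 contains the marking argument and the consistency theorem, and Section 4 the counterexample. Appendix A proves the CLT that we use, so that the paper depends on textbook probability only.

## 2. Preliminaries

### 2.1. Notation

We write $[\![m,n]\!]=\{m,\dots,n\}$. For a measure $\mu$, a kernel $\mathbf K$ and a function $h$, we put $\mu h=\int h\,d\mu$, $\mathbf Kh(x)=\int h(x')\,\mathbf K(x,dx')$ and $(\mu\otimes\mathbf K)(dx,dx')=\mu(dx)\mathbf K(x,dx')$. The centred normal law with variance $v\ge0$ is $\mathcal N(0,v)$. All limits are taken as the number $N$ of particles tends to infinity, and $\xrightarrow{\mathbb P}$ and $\xrightarrow{\mathcal D}$ stand for convergence in probability and in distribution.

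### 2.2. Model setup

The model is that of [11]. We are given measurable spaces $(\mathsf X_n)_{n\ge0}$, a finite measure $\chi$ on $\mathsf X_0$, and kernels $\mathbf L_n$ from $\mathsf X_n$ to $\mathsf X_{n+1}$ with $\mathbf L_n1$ bounded. Put $\mathbf L_{k,m}=\mathbf L_k\cdots\mathbf L_m$, the empty product being the identity. The target distributions are
$$
\phi_n=\frac{\chi\mathbf L_{0,n-1}}{\chi\mathbf L_{0,n-1}1}.
$$

### 2.3. Sequential Monte Carlo methods

The APF is specified by bounded measurable functions $\vartheta_n$ on $\mathsf X_n$, a probability measure $\nu$, and Markov kernels $\mathbf P_n$ such that, for some measurable densities $(\gamma_n)_{n\ge-1}$,
$$
\chi(dx)=\gamma_{-1}(x)\,\nu(dx),\qquad \mathbf L_n(x,dx')=\gamma_n(x,x')\,\mathbf P_n(x,dx').
$$
The following assumption is in force throughout. It is the positivity part of [11, Assumption 2].

**Assumption 1.** The functions $(\gamma_n)_{n\ge-1}$ and $(\vartheta_n)_{n\ge0}$ are strictly positive.

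Let $w_n(x,x')=\gamma_n(x,x')/\vartheta_n(x)$. The filter starts from independent draws $\xi_0^1,\dots,\xi_0^N$ from $\nu$, with weights $\omega_0^j=\gamma_{-1}(\xi_0^j)$. Given its history $\mathcal F_n$ up to time $n$, it performs the following steps independently for each $j\in[\![1,N]\!]$:

1. draw $I_{n+1}^j$, equal to $i$ with probability proportional to $\omega_n^i\vartheta_n(\xi_n^i)$;
2. draw $\xi_{n+1}^j$ from $\mathbf P_n(\xi_n^{I_{n+1}^j},\cdot)$;
3. set $\omega_{n+1}^j=w_n(\xi_n^{I_{n+1}^j},\xi_{n+1}^j)$.

With $\Omega_n=\sum_j\omega_n^j$, the estimate of $\phi_nh$ is $\phi_n^Nh=\Omega_n^{-1}\sum_j\omega_n^jh(\xi_n^j)$.

For $h\in L^1(\phi_n)$, write $\bar h=h-\phi_nh$ and define
$$
\begin{aligned}
v_{0,n}(h)&=\frac{\chi\big(\gamma_{-1}\{\mathbf L_{0,n-1}\bar h\}^2\big)}{(\chi\mathbf L_{0,n-1}1)^2},\\
v_{k+1,n}(h)&=\phi_k\vartheta_k\,\frac{(\phi_k\otimes\mathbf L_k)\big(w_k\{\mathbf L_{k+1,n-1}\bar h\}^2\big)}{(\phi_k\mathbf L_{k,n-1}1)^2},\qquad k\in[\![0,n-1]\!].
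\end{aligned}\tag{2.1}
$$
Here and below, a function on $\mathsf X_{k+1}$ that multiplies $w_k(x,x')$ is evaluated at $x'$. The truncated and full asymptotic variances of [11, Eq. (2.3)] are
$$
\sigma_{\ell,n}^2(h)=\sum_{k=\ell}^nv_{k,n}(h),\qquad \sigma_n^2(h)=\sigma_{0,n}^2(h).
$$
The next result is classical (compare [3, 4, 6, 9]) and makes no reference to ancestry. It is proved in Appendix A.

**Theorem 2.1.** *Let $n\ge0$ and $h\in L^1(\phi_n)$. Then*

*(a) $\phi_n^Nh\xrightarrow{\mathbb P}\phi_nh$;*

*(b) if $\sigma_n^2(h)<\infty$, then $\sqrt N(\phi_n^Nh-\phi_nh)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_n^2(h))$.*

### 2.4. Estimation of the asymptotic variance

Let $E_{\ell,n}^j$ be the index of the time-$\ell$ ancestor of $\xi_n^j$, so that $E_{\ell,\ell}^j=j$ and $E_{\ell,n+1}^j=E_{\ell,n}^{I_{n+1}^j}$. The estimator of [12] with lag $\lambda\in[\![0,n]\!]$ is
$$
\hat\sigma_{n,\lambda}^2(h)=N\sum_{i=1}^N\Bigg(\sum_{j:\,E_{n-\lambda,n}^j=i}\frac{\omega_n^j}{\Omega_n}\{h(\xi_n^j)-\phi_n^Nh\}\Bigg)^2.\tag{2.2}
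$$
The choice $\lambda=n$ gives the estimator of Chan and Lai.

## 3. Main results

### 3.1. Gaussian marks and fixed lags

**Theorem 3.1.** *Let $h\in L^1(\phi_n)$ satisfy $\sigma_n^2(h)<\infty$. Then for every $\ell\in[\![0,n]\!]$,*
$$
\hat\sigma_{n,n-\ell}^2(h)\xrightarrow{\mathbb P}\sigma_{\ell,n}^2(h).
$$

*Proof.* Adding a constant to $h$ changes neither side, so assume that $\phi_nh=0$.

*Marking the particles.* Independently of the filter, give the particles of generations $0,\dots,\ell$ independent standard normal marks, and let every later particle copy the mark of its parent. If $U_1,\dots,U_N$ are the marks of generation $\ell$, then $\xi_n^j$ carries the mark $U_{E_{\ell,n}^j}$.

The marks have no influence on selection, mutation or weighting. The marked particles therefore form the APF of a model of the same kind on the spaces $\mathsf X_k\times\mathbb R$, whose quantities we indicate by a star. Explicitly, let $\mathbf R_k(u,\cdot)$ be $\mathcal N(0,1)$ for $k<\ell$ and $\delta_u$ for $k\ge\ell$. Then $\chi^*=\chi\otimes\mathcal N(0,1)$ and
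$$
\mathbf L_k^*\big((x,u),d(x',u')\big)=\mathbf L_k(x,dx')\,\mathbf R_k(u,du').
$$
The proposals $\nu^*$ and $\mathbf P_k^*$ are formed likewise, and the functions $\gamma_k$ and $\vartheta_k$ are unchanged.

Each $\mathbf R_k$ preserves $\mathcal N(0,1)$, so $\phi_k^*=\phi_k\otimes\mathcal N(0,1)$. The functions $g(x,u)=u$ and $h^*(x,u)=u\,h(x)$ are thus integrable and centred under $\phi_n^*$. A mark present at time $k$ is kept if $k\ge\ell$, and is otherwise replaced by an independent centred one. Hence
$$
\mathbf L_{k,n-1}^*h^*(x,u)=\mathbf 1_{\{k\ge\ell\}}\,u\,\mathbf L_{k,n-1}h(x),\qquad k\in[\![0,n]\!].
$$
Insert this into (2.1). The squared mark integrates to one and no other factor involves the marks, so $v_{k,n}^*(h^*)=\mathbf 1_{\{k\ge\ell\}}v_{k,n}(h)$. Summing over $k$ gives
$$
\sigma_n^{*2}(h^*)=\sigma_{\ell,n}^2(h)=:v.
$$

*Applying the CLT.* Consider
$$
W_N=\sqrt N\sum_{j=1}^N\frac{\omega_n^j}{\Omega_n}\,U_{E_{\ell,n}^j}\{h(\xi_n^j)-\phi_n^Nh\}
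=\sqrt N\,\phi_n^{*N}h^*-\big(\sqrt N\,\phi_n^Nh\big)\big(\phi_n^{*N}g\big).
$$
By Theorem 2.1, the first term on the right converges in law to $\mathcal N(0,v)$, the sequence $\sqrt N\phi_n^Nh$ is tight, and $\phi_n^{*N}g\xrightarrow{\mathbb P}0$. Thus $W_N\xrightarrow{\mathcal D}\mathcal N(0,v)$.

*Integrating out the marks.* Given the unmarked filter, $W_N$ is a linear combination of the independent standard normal variables $U_1,\dots,U_N$. By (2.2), the sum of the squared coefficients is exactly $V_N:=\hat\sigma_{n,n-\ell}^2(h)$. Consequently, for every real $t$,
$$
\mathbb E\,e^{-t^2V_N/2}=\mathbb E\,e^{\mathrm itW_N}\longrightarrow e^{-t^2v/2}.
$$
Taking $t^2=4$ and $t^2=2$ yields
$$
\mathbb E\big(e^{-V_N}-e^{-v}\big)^2=\mathbb E\,e^{-2V_N}-2e^{-v}\,\mathbb E\,e^{-V_N}+e^{-2v}\longrightarrow0,
$$
and therefore $V_N\xrightarrow{\mathbb P}v$. ∎

### 3.2. Consistency of the ALVar estimator

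Given test functions $(h_m)$, the procedure in [11, Algorithm 3] sets $\lambda_0=0$ and
$$
\lambda_m\in\operatorname*{arg\,max}_{\lambda\in[\![0,\lambda_{m-1}+1]\!]}\hat\sigma_{m,\lambda}^2(h_m),\qquad m\ge1,\tag{3.1}
$$
and it returns $\hat\sigma_{n,\lambda_n}^2(h_n)$ at time $n$. We allow any measurable choice among the maximisers. Since $\lambda_0=0$, the case $n=0$ is covered by Theorem 3.1.

**Theorem 3.2.** *Let $n\ge1$, and let $h_m\in L^1(\phi_m)$ satisfy $\sigma_m^2(h_m)<\infty$ for all $m\in[\![1,n]\!]$.*

*(i) With no further condition,*
$$
\hat\sigma_{n,\lambda_n}^2(h_n)-\sigma_{n-1-\lambda_{n-1},\,n}^2(h_n)\xrightarrow{\mathbb P}0.
$$

*(ii) If $v_{0,m}(h_m)>0$ for all $m\in[\![1,n]\!]$, then $\mathbb P(\lambda_n=n)\to1$.*

*(iii) If $v_{0,m}(h_m)>0$ for all $m\in[\![1,n-1]\!]$, then $\hat\sigma_{n,\lambda_n}^2(h_n)\xrightarrow{\mathbb P}\sigma_n^2(h_n)$.*

*Proof.* By Theorem 3.1, for each $m\in[\![1,n]\!]$,
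$$
\varepsilon_m:=\max_{\ell\in[\![0,m]\!]}\big|\hat\sigma_{m,m-\ell}^2(h_m)-\sigma_{\ell,m}^2(h_m)\big|\xrightarrow{\mathbb P}0.
$$
The two terms in (i) are the maxima of $\hat\sigma_{n,n-\ell}^2(h_n)$ and of $\sigma_{\ell,n}^2(h_n)$, respectively, over $\ell\in[\![n-1-\lambda_{n-1},n]\!]$. They thus differ by at most $\varepsilon_n$, which proves (i).

In (ii), the event that $2\varepsilon_m<v_{0,m}(h_m)$ for all $m\in[\![1,n]\!]$ has probability tending to one. Since $\sigma_{0,m}^2-\sigma_{\ell,m}^2\ge v_{0,m}$ for $\ell\ge1$, on this event the lag $m$ gives a strictly larger estimate at time $m$ than every shorter lag. Then (3.1) gives successively $\lambda_1=1,\dots,\lambda_n=n$.

In (iii), we have $\mathbb P(\lambda_{n-1}=n-1)\to1$, by (ii) if $n\ge2$ and trivially if $n=1$. The claim now follows from (i). ∎

### 3.3. Comparison with the original statement

In [11] the test functions are bounded. The variance $\sigma_n^2$ is introduced there under the assumption that the weights are bounded, an assumption which the proof of [11, Theorem 3.3] also uses, through [11, Theorem 2.2]. All variances are then finite, so Theorem 3.2 covers that setting. It also admits unbounded weights and test functions.

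The condition $v_{0,m}(h_m)>0$ does not appear in [11]. The proof there infers
$$
\mathbb P\big(\hat\sigma_{m,m}^2(h_m)\ge\hat\sigma_{m,\lambda}^2(h_m)\big)\to1,\qquad\lambda<m,
$$
from the inequality $\sigma_m^2(h_m)\ge\sigma_{m-\lambda,m}^2(h_m)$ between the limits. This inference requires strict inequality, and strictness for all $\lambda<m$ is precisely the condition $v_{0,m}(h_m)>0$.

By (2.1), the condition says that $\mathbf L_{0,m-1}h_m/\mathbf L_{0,m-1}1$ is not $\chi$-a.e. constant. In a state-space model this means that the conditional mean of $h_m(X_m)$, given the observations and $X_0$, depends on $X_0$, however weakly. We do not claim that the condition is necessary in every individual model, but Section 4 shows that it cannot be deleted from (ii) or (iii).

**Remark 3.3.** One may instead repair the algorithm. Fix any $\delta>0$, and let $\lambda_m$ be the largest lag in $[\![0,\lambda_{m-1}+1]\!]$ whose estimate is within $\delta$ of the maximum in (3.1). Then $\lambda_n=n$ whenever $2\varepsilon_m\le\delta$ for all $m\in[\![1,n]\!]$. For this modified rule, both conclusions of [11, Theorem 3.3] hold with no non-degeneracy condition.

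## 4. An illustration: failure in the presence of ties

Let $\mathsf X_k=\{-1,1\}^2$, let $\chi=\nu$ be uniform, and let $\mathbf L_k=\mathbf P_k$ keep the first coordinate and replace the second by an independent fair sign. Take all $\gamma_k$ and $\vartheta_k$ equal to one, so that Assumptions 1 and 2 of [11] hold. Let $h_1$ be the second coordinate and $h_2$ the first. By (2.1),
$$
v_{0,1}(h_1)=0,\qquad\sigma_{\ell,2}^2(h_2)=3-\ell.
$$

**Proposition 4.1.** *In this model, $\mathbb P(\lambda_1=1)\to1/2$. Moreover, $\hat\sigma_{2,\lambda_2}^2(h_2)$ converges in distribution to the uniform law on $\{2,3\}$, whereas $\sigma_2^2(h_2)=3$.*

*Proof.* The variables $s_j=h_1(\xi_1^j)$ are independent fair signs. They are independent of the indices $I_1^j$, which are i.i.d. and uniform on $[\![1,N]\!]$. Put
$$
\bar s=\frac1N\sum_js_j,\qquad M_i=\#\{j:I_1^j=i\},\qquad T_i=\sum_{j:\,I_1^j=i}s_j.
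$$
Expanding (2.2) gives
$$
N\{\hat\sigma_{1,1}^2(h_1)-\hat\sigma_{1,0}^2(h_1)\}
=\sum_i(T_i^2-M_i)-2\bar s\sum_iM_iT_i+\bar s^2\Big(N+\sum_iM_i^2\Big).
$$
Each $M_i$ is binomial with parameters $N$ and $1/N$, so each of its moments is bounded in $N$. Since $\mathbb E\bar s^2=1/N$ and $\mathbb E(\sum_iM_iT_i)^2=\sum_i\mathbb EM_i^3=O(N)$, the last two terms are $O_{\mathbb P}(1)$.

Given the indices, the variables $T_i^2-M_i$ are independent and centred, with variances $2M_i(M_i-1)$. Their third absolute moments sum to at most $\sum_iM_i^6=O_{\mathbb P}(N)$. Their total variance is
$$
2\sum_iM_i(M_i-1)=4\sum_{j<k}\mathbf 1_{\{I_1^j=I_1^k\}}=(2+o_{\mathbb P}(1))N,
$$
by Chebyshev's inequality, as the indicators are pairwise independent with mean $1/N$. The Berry–Esseen inequality for independent summands, applied conditionally on the indices, now yields
$$
\sqrt N\{\hat\sigma_{1,1}^2(h_1)-\hat\sigma_{1,0}^2(h_1)\}\xrightarrow{\mathcal D}\mathcal N(0,2).
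$$
Hence $\mathbb P(\lambda_1=1)\to1/2$, whichever maximiser is chosen in (3.1). Finally, Theorem 3.2(i) gives $\hat\sigma_{2,\lambda_2}^2(h_2)-(2+\lambda_1)\xrightarrow{\mathbb P}0$. ∎

## Appendix A: Proof of Theorem 2.1

We use the standard induction based on conditional characteristic functions; compare [4, 6]. Functions defined only $\phi_n$-a.e. may be evaluated at the particles. Indeed, by Assumption 1, $\phi_0(A)=0$ implies $\nu(A)=0$, and $\phi_{n+1}(A)=0$ implies that $\mathbf P_n(\cdot,A)$ vanishes $\phi_n$-a.e. By induction, the time-$n$ particles a.s. avoid any given $\phi_n$-null set.

For $n=0$, $\phi_0^Nh$ is a ratio of i.i.d. averages, and both claims follow from the classical limit theorems and Slutsky's lemma. Suppose that they hold at time $n$. Given $\mathcal F_n$, the pairs $(\xi_n^{I_{n+1}^j},\xi_{n+1}^j)$ are i.i.d. with law
$$
\mu^N(dx,dx')=\frac{\phi_n^N(dx)\,\vartheta_n(x)\,\mathbf P_n(x,dx')}{\phi_n^N\vartheta_n}.
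$$
Let $\pi^N$ be their empirical measure, and define $\mu$ like $\mu^N$, with $\phi_n$ in place of $\phi_n^N$. Then
$$
\phi_{n+1}^Nh=\frac{\pi^N(w_nh)}{\pi^Nw_n},\qquad
\phi_{n+1}h=\frac{\mu(w_nh)}{\mu w_n},\qquad
\mu w_n=\frac{\phi_n\mathbf L_n1}{\phi_n\vartheta_n}.\tag{A.1}
$$
Moreover, (a) at time $n$ shows that
$$
\mu^Nf\xrightarrow{\mathbb P}\mu f\qquad\text{for every }f\in L^1(\mu).\tag{A.2}
$$

*(a)* Let $f\in L^1(\mu)$. Truncating $f$ at a level $c>0$ gives
$$
\mathbb E\big[\,|\pi^Nf-\mu^Nf|\;\big|\;\mathcal F_n\big]\le cN^{-1/2}+2\mu^N\big(|f|\mathbf 1_{\{|f|>c\}}\big).
$$
By (A.2), the right-hand side converges in probability to $2\mu(|f|\mathbf 1_{\{|f|>c\}})$, which is arbitrarily small for large $c$. Hence $\pi^Nf\xrightarrow{\mathbb P}\mu f$, and (A.1) yields (a) at time $n+1$.

*(b)* Assume without loss of generality that $\phi_{n+1}h=0$, and put
$$
f=\frac{w_nh}{\mu w_n},\qquad\tilde h=\frac{\mathbf L_nh}{\phi_n\mathbf L_n1}.
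$$
Then $\phi_n\tilde h=0$. By (2.1), $v_{n+1,n+1}(h)=\mu f^2$ and $v_{k,n+1}(h)=v_{k,n}(\tilde h)$ for $k\le n$, so that
$$
\sigma_{n+1}^2(h)=\sigma_n^2(\tilde h)+\mu f^2,
$$
and both terms are finite. The induction hypothesis therefore gives
$$
\sqrt N\mu^Nf=\frac{\phi_n\vartheta_n}{\phi_n^N\vartheta_n}\,\sqrt N\phi_n^N\tilde h\xrightarrow{\mathcal D}Y\sim\mathcal N\big(0,\sigma_n^2(\tilde h)\big).
$$
Since $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le y^2\min(1,|y|)$, we have
$$
z_N:=N\big(\mu^Ne^{\mathrm if/\sqrt N}-1\big)=\mathrm i\sqrt N\mu^Nf-\tfrac12\mu^Nf^2+r_N,
$$
where $|r_N|\le\mu^N(f^2\min(1,|f|/c))$ whenever $0<c\le\sqrt N$. Applying (A.2) and then letting $c\to\infty$ shows that $r_N\xrightarrow{\mathbb P}0$. Thus $z_N\xrightarrow{\mathcal D}\mathrm iY-\frac12\mu f^2$. As $(1+z/N)^N\to e^z$ locally uniformly,
$$
\mathbb E\big[e^{\mathrm i\sqrt N\pi^Nf}\;\big|\;\mathcal F_n\big]=(1+z_N/N)^N\xrightarrow{\mathcal D}e^{\mathrm iY-\mu f^2/2}.
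$$
These variables have modulus at most one, so their expectations converge to $e^{-\sigma_{n+1}^2(h)/2}$. Replacing $h$ by $th$, $t\in\mathbb R$, and using Lévy's continuity theorem, we obtain $\sqrt N\pi^Nf\xrightarrow{\mathcal D}\mathcal N(0,\sigma_{n+1}^2(h))$. Finally, $\phi_{n+1}^Nh=(\mu w_n/\pi^Nw_n)\,\pi^Nf$, and the first factor tends to one in probability. This proves (b) at time $n+1$. ∎
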